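# Counting Common Neighbors Is the Best Constant-Depth Test for Every Planted Subgraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H=H_n$ be any graph on $n$ vertices and fix $p\in(0,1)$. We consider testing $G(n,p)$ against the union of $G(n,p)$ with a randomly placed copy of $H$. Yu, Zadik and Zhang showed that a star count is always an optimal constant-degree polynomial for this task, so that only the degrees of $H$ matter. We ask what happens when constant *degree* is replaced by constant *depth*, and we give an unconditional answer for every $H$. Let $\Lambda(H)$ be the minimum of $\log(en/|A|)\log(en/|B|)/\rho(A,B)$ over vertex sets $A,B$, where $\rho$ is the edge density of $H$ between them. We prove that constant-depth circuits of polynomial size detect $H$ if and only if its maximum degree is $n/(\log n)^{O(1)}$ or $\Lambda(H)=O(\log n)$. In both cases it suffices to estimate the sizes of common neighborhoods. Unlike constant-degree polynomials, these circuits can succeed for one regular graph and fail for another of the same order and degree.

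## 1. Introduction

Planted subgraph problems are standard examples of inference tasks that can be solvable in principle and yet appear hard to solve efficiently. The best known is planted clique [Jer92]. Recent work treats all such problems together, through the following model.

**Definition 1.1** (Planted subgraph detection). Let $H=H_n$ be a graph on $[n]$ with at least one edge. Isolated vertices are allowed. Let $X\sim G(n,p)$, and let $\mathbf H$ be the image of $H$ under an independent uniform permutation of $[n]$. Under the null distribution $\mathbb Q$ we observe $G=X$. Under the planted distribution $\mathbb P$ we observe $G=X\cup\mathbf H$.

Throughout, $p\in(0,1)$ is fixed.

**Universal tests.** Yu, Zadik and Zhang [YZZ24] found that one family of tests serves every $H$. If a polynomial of constant degree strongly separates $\mathbb P$ from $\mathbb Q$, then so does a signed star count. Their theorem determines, graph by graph, everything that a natural class of tests can do.

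**Constant-depth circuits.** Another basic class of restricted tests is $\mathsf{AC}^0$, the polynomial-size circuits of constant depth with AND and OR gates of unbounded fan-in. These circuits cannot count accurately, so the star counts are not available to them. They can, however, search through polynomially many rare events, each involving an unbounded number of edges. This suggests three questions.

> *(Q1) For which graphs $H$ does a constant-depth circuit succeed?*
>
> *(Q2) Is there again one kind of test that is optimal for all $H$?*
>
> *(Q3) Does success again depend only on the degrees of $H$?*

### Main Contributions (Informal)

- We give a necessary and sufficient condition for $\mathsf{AC}^0$ to detect $H$ (Theorem 2.3). It involves only the maximum degree and one new parameter $\Lambda(H)$. No conjecture is assumed.
- Whenever detection is possible, it is achieved by looking for a few vertices with too many common neighbors.
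- We determine the required circuit size up to a polynomial over a superpolynomial range. It is $e^{\Theta(\Lambda(H))}$, and a monotone formula of depth four attains it (Theorems 2.5 and 2.6).
- The answer to (Q3) is no, and we identify the range of maximum degrees in which further structure matters (Theorem 3.1).

### Further comparison with previous work

For arbitrary $H$, Elimelech and Huleihel [EH25] study statistical limits and polynomials of logarithmic degree. Recovery is studied in [MNSSZ23, Hul26]. These results do not concern circuits.

Earlier circuit lower bounds treat cliques or patterns of small size. Rossman [Ros08] proved the bound $\omega(n^{k/4})$ for $k$-cliques of constant size, using sparse random graphs. Li, Razborov and Rossman [LRR17] extended his method to every fixed pattern. The closest result to ours is due to Chen and Flum [CF16], who used Beame's clique switching lemma [Bea90] to show that $\mathsf{AC}^0$ does not notice a planted clique on $n^\xi$ vertices, for fixed $\xi<1$. Gamarnik, Mossel and Zadik [GMZ23] prove lower bounds for recovering a planted clique when $p\to1$. Our graphs may have $n$ non-isolated vertices and $n^{2-o(1)}$ edges, so they need not fit inside an undetectable clique. We know of no earlier characterization for arbitrary $H$.

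Several ingredients are borrowed. Passing to fan-in two and locating a gate of intermediate complexity is Rossman's idea [Ros08]. We use the Fourier tail bound of [LMN93], transferred to biased measures as in [BOW10], and we exploit the discreteness of derivatives as in [Tal17]. One stopping-time argument follows Hoffmann-Jørgensen [HJ74]. Guessing planted vertices and passing to their common neighborhood goes back to [AKS98]. The main new ingredient is Proposition 6.2, which shows that $\Lambda(H)$ controls the moments of the number of edges of $H$ inside a small random vertex set.

## 2. Main Results

A *circuit* has AND and OR gates of unbounded fan-in. Its inputs are constants, edge indicators of $G$, and their negations. Its *size* is its number of wires. Circuits may depend on $H$ and $p$. Logarithms are natural.

**Definition 2.1** (Detection). The *gap* of a circuit $F$ is $|\mathbb P(F=1)-\mathbb Q(F=1)|$. A sequence of circuits detects $H$ *strongly* if the gap tends to $1$, and *weakly* if the gap has a positive lower limit.

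**Definition 2.2** (The parameter $\Lambda$). Write $H(u,v)$ for the adjacency indicator of $H$. For nonempty sets $A,B\subseteq[n]$, which may overlap, put
$$\rho(A,B)=\frac1{|A||B|}\sum_{u\in A,\,v\in B}H(u,v),\qquad \ell(A)=\log\frac{en}{|A|}.$$
Define
$$\Lambda=\Lambda(H)=\min_{A,B:\ \rho(A,B)>0}\frac{\ell(A)\,\ell(B)}{\rho(A,B)}.$$
We also write $\Delta$ for the maximum degree of $H$, and set $\delta=\Delta/n$ and $L=\log(en/\Delta)$.

The parameter has a simple interpretation. Planting noticeably enlarges the common neighborhood of $a$ typical vertices of $A$ once $a$ is of order $\ell(B)/\rho(A,B)$. Guessing $a$ vertices of $A$ takes about $e^{a\ell(A)}$ trials.

### 2.1. Main Result: Optimality of Common Neighbor Counts

We use two tests. The *degree test* estimates all degrees of $G$ to within $n/(\log n)^{O(1)}$ and accepts if one is too large. A *common neighbor formula* has the form
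$$\bigvee_{h=1}^{N}\ \bigwedge_{k=1}^{r}\ \bigvee_{y\in Y_{h,k}}\ \bigwedge_{u\in U_h}G_{uy}\tag{1}$$
for vertex sets $U_h$ and $Y_{h,k}$. It accepts if some $U_h$ has a common neighbor in each of $r$ prescribed sets.

**Theorem 2.3.** *Fix $p\in(0,1)$. For any sequence $H=H_n$ the following are equivalent.*

1. *Circuits of polynomial size and constant depth detect $H$ weakly.*
2. *There is a constant $C$ such that, for every large $n$,*
$$\Delta\ge \frac n{(\log n)^C}\qquad\text{or}\qquad\Lambda\le C\log n .$$
3. *$H$ is detected strongly by circuits of polynomial size and constant depth, each of which is a degree test or a common neighbor formula.*

**Remark 2.4.** In particular, weak and strong detection coincide for $\mathsf{AC}^0$. Once $\Delta\le n/(\log n)^{\omega(1)}$, nothing is gained from negations or from any constant depth above four.

### 2.2. The size of an optimal circuit

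Theorem 2.3 follows from two quantitative bounds. The first holds even if an adversary who sees $X$ sets all the pairs in $\mathbf H$.

**Theorem 2.5** (Lower bound). *There are constants $c,C,n_0>0$, depending only on $p$, with the following property. Let $n\ge n_0$ and $d\ge1$, and let $\mu$ satisfy*
$$C\log n\le\mu\le\Lambda,\qquad \delta\le\mu^{-72d}.$$
*Let $F$ have depth at most $d$ and size at most $e^{c\mu}$. Then with probability at least $1-2\delta^{1/4}$, we have $F(X')=F(X)$ for every graph $X'$ that agrees with $X$ outside $\mathbf H$. In particular, the gap of $F$ is at most $2\delta^{1/4}$.*

**Theorem 2.6** (Upper bound). *Suppose that $\Delta\le n/(\log n)^6$ and $\Lambda\le\frac1{40}L\log n$. Then common neighbor formulas of size $e^{O(\Lambda)}$ detect $H$ strongly. The implied constant depends only on $p$.*

Every graph has $\Lambda\le L\log(en)$ by Lemma 5.1. So the second hypothesis only excludes values within a constant factor of the largest possible one. Combining the two bounds extends the optimality of (1) beyond polynomial size.

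**Corollary 2.7.** *There is $c'=c'(p)>0$ such that the following holds. Suppose that $\Delta\le n/(\log n)^{\omega(1)}$ and $n\le s\le n^{c'L}$. If constant-depth circuits of size $s$ detect $H$ weakly, then common neighbor formulas of size $s^{O(1)}$ detect $H$ strongly.*

## 3. Characterization by the Maximum Degree

The maximum degree decides the problem outside one window. Inside that window, even the full degree sequence does not.

**Theorem 3.1.**

1. *If $\Delta\ge n/(\log n)^{O(1)}$, the degree test detects $H$ strongly.*
2. *If $\Delta\le ne^{-\omega(\sqrt{\log n})}$, every $\mathsf{AC}^0$ sequence has gap $o(1)$. If $\Delta\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, this remains true for depth up to $\varepsilon\log n/(200\log\log n)$ and size up to $n^{(c/4)\varepsilon^2\log n}$.*
3. *Suppose that $ne^{-O(\sqrt{\log n})}\le\Delta\le n/(\log n)^{\omega(1)}$, and that $n$ and $\Delta+1$ are powers of two. Then there are two $\Delta$-regular graphs on $[n]$ such that $\mathsf{AC}^0$ detects the first strongly and has gap $o(1)$ for the second.*

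### 3.1. Applications

We apply the criterion to three families considered in [YZZ24].

**Corollary 3.2.** *The following conditions are necessary and sufficient for detection in $\mathsf{AC}^0$.*

1. *Planted clique, $H=K_k$: $\ k\ge ne^{-O(\sqrt{\log n})}$.*
2. *Planted bipartite clique, $H=K_{k_1,k_2}$ with $k_1\ge k_2$:*
$$k_1\ge n/(\log n)^{O(1)}\quad\text{or}\quad\log(en/k_1)\log(en/k_2)=O(\log n).$$
3. *Planted dense subgraph, where $H$ is a typical sample of $G(k,q)$ and $kq=\omega(\log n)$:*
$$kq\ge n/(\log n)^{O(1)}\quad\text{or}\quad\log^2(en/k)=O(q\log n).$$

Here "typical" means outside a set of graphs of probability $o(1)$. For cliques alone, we expect that the lower bound could also be obtained by optimizing the argument of [Bea90, CF16].

## 4. Tightness of the Main Results

**Both conditions are needed.** A star with $\lfloor n/\log n\rfloor$ edges satisfies the degree condition of Theorem 2.3, but has $\Lambda=\Theta(\log n\log\log n)$. A clique on $\lfloor ne^{-\sqrt{\log n}}\rfloor$ vertices satisfies only the condition on $\Lambda$. Both values of $\Lambda$ follow from Section 8.

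**Vanishing $p$.** Let $p=n^{-\gamma}$ and let $k>1+2/\gamma$ be constant. Then $G(n,p)$ has no $k$-clique with high probability, so a depth-two circuit of polynomial size detects $K_k$. Here $\Delta=O(1)$ and $\Lambda=\Theta(\log^2n)$. The same example limits the optimality of stars in [YZZ24].

**Growing depth.** Exact threshold functions have fan-in two circuits of polynomial size and depth $O(\log n)$. Collapsing blocks of $\log\log n$ layers gives polynomial size and depth $O(\log n/\log\log n)$. Exact degrees detect every $H$ with $\Delta\ge n^{0.6}$. So for fixed $\varepsilon\le0.4$, the depth in Theorem 3.1(2) is optimal up to a constant factor.

**The largest values of $\Lambda$.** A single edge has $\Lambda=\Theta(L\log n)$, and no test can detect it. Hence the second hypothesis of Theorem 2.6 cannot simply be removed.

## 5. Preliminaries for the Proofs

We write $\rho(u,B)$ for $\rho(\{u\},B)$. The function $\varphi(t)=t\log(e/t)$, with $\varphi(0)=0$, is increasing and concave on $[0,1]$.

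**Lemma 5.1.** *If $\rho=\rho(A,B)>0$, then*
$$L\le\ell(B)+\log(1/\rho)\le\ell(B)/\rho,$$
*and the same holds with $A$ in place of $B$. Moreover, $L^2/4\le\Lambda\le L\log(en)$.*

*Proof.* The first inequality restates $\rho\le\Delta/|B|$. The second follows from $\log(1/\rho)\le1/\rho-1$ and $\ell(B)\ge1$. Similarly,
$$L\le\ell(B)+2(\rho^{-1/2}-1)\le2\ell(B)\rho^{-1/2}.$$
Multiplying this by the corresponding bound for $A$ gives $L^2\le4\Lambda$. For the upper bound on $\Lambda$, let $A$ consist of one vertex of maximum degree and let $B$ be its neighborhood. ∎

**Fourier expansion.** For a set $T$ of vertex pairs, let $\chi_T(G)=\prod_{e\in T}(G_e-p)/\sqrt{p(1-p)}$. These functions form an orthonormal basis under $\mathbb Q$. We write $\hat g(T)=\mathbb E_{\mathbb Q}[g\chi_T]$. If $g$ takes values in $\{0,1\}$, then $\sum_T\hat g(T)^2\le1$. We set $K=1/(p(1-p))$.

We use two published results about circuits.

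**Fact 5.2** ([LMN93]). *There is an absolute constant $C_0\ge1$ such that the following holds for all $\xi\in(0,1/2]$. If a $\{0,1\}$-valued function has a circuit of size $s$ and depth $d$, then under the uniform measure its squared Fourier coefficients above level $(C_0\log(s/\xi))^{d+1}$ sum to at most $\xi$.*

The exponent $d+1$ allows for first arranging the circuit in alternating layers.

**Fact 5.3** ([Ajt83, AB84]). *Fix $C$. If $t_2-t_1\ge N/(\log N)^C$, there is a circuit on $N$ bits, of size $N^{O(1)}$ and depth $O(1)$, that outputs $0$ on all inputs of weight at most $t_1$ and $1$ on all inputs of weight at least $t_2$.*

## 6. Proof of the Lower Bound

### 6.1. Proof Strategy

Fix the variables outside $\mathbf H$ to their values in $X$. A Boolean function $g$ then becomes a real multilinear polynomial in the variables of $\mathbf H$. Let $\deg^*g$ denote its degree, with $\deg^*g=0$ for constants. We must show that $\deg^*F=0$ with high probability.

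At a gate of fan-in two the degree at most doubles. So the output can have degree above $m$ only if some gate has degree in $(m,2m]$. We bound the probability of each degree by a moment of the overlap between $\mathbf H$ and the Fourier sets of the gate. These sets span few vertices, so the task becomes one of counting the edges of $H$ in a small random vertex set.

This last step is the main difficulty. The definition of $\Lambda$ controls the edges from a random sample to a set chosen *in advance*, whereas the sample selects its own dense part. We split the sample at random, let one half define the set, and test it with the other half. An exact binomial identity turns this into a recursion that loses only constants.

### 6.2. Key Lemmas

**Proposition 6.1.** *For every $\{0,1\}$-valued function $g$ and every $j\ge1$,*
$$\Pr(\deg^*g=j)\le K^j\sum_T\hat g(T)^2\ \mathbb E\binom{|T\cap\mathbf H|}{j}.$$

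**Proposition 6.2.** *For every $\eta\in(0,1)$ there are $c_1\in(0,1)$ and $C_1\ge1$ such that the following holds for all large $n$. Suppose that $C_1\log n\le\mu\le\Lambda$, and that $w\ge\mu$ is an integer with $\delta\le w^{-8}$. Let $Y$ be the number of edges of $H$ inside a uniformly random $w$-subset of $[n]$. Then*
$$\mathbb E\binom Yj\le\delta^{1/4}\eta^j\qquad\text{for all }1\le j\le c_1\mu .$$

### 6.3. An Auxiliary Lemma

The following extension of Fact 5.2 to $\mathbb Q$ is proved in Appendix A.

**Lemma 6.3.** *If $g$ has a circuit of size $s$ and depth $d$, and $\xi\in(0,1/2]$, then the sum of $\hat g(T)^2$ over $|T|>2(C_0\log(s/\xi))^{d+1}$ is at most $2\xi$.*

### 6.4. Proof of Theorem 2.5: Putting it all together

Apply Proposition 6.2 with $\eta=1/(3K)$. Set
$$C=C_1,\qquad c=c_1/4,\qquad m=\lfloor c_1\mu/2\rfloor,\qquad w=\lceil\mu^{8d}\rceil .$$
Since $w\le\mu^{9d}$, the hypothesis on $\delta$ gives $\delta\le w^{-8}$.

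Let $g$ have a circuit of depth at most $d$ and size at most $s=e^{c\mu}$. Apply Lemma 6.3 with $\xi=e^{-\mu^3}$. For large $n$,
$$2(C_0\log(s/\xi))^{d+1}\le2(2C_0\mu^3)^{d+1}\le w/2 .$$
So the sets with $|T|>w/2$ carry Fourier weight at most $2e^{-\mu^3}$. For them we use $\binom{|T\cap\mathbf H|}j\le n^{2j}$.

If $|T|\le w/2$, then $T$ lies inside a fixed set of $w$ vertices. The preimage of this set under the planting permutation is a uniform $w$-subset. Hence $|T\cap\mathbf H|$ is stochastically dominated by $Y$. For $1\le j\le2m$, Propositions 6.1 and 6.2 now give
$$\Pr(\deg^*g=j)\le\delta^{1/4}3^{-j}+2(Kn^2)^je^{-\mu^3}\le2\delta^{1/4}3^{-j}.\tag{2}$$
The last step holds for large $n$ because $j\le\mu$, $\mu\ge\log n$ and $\delta\ge1/n$.

Replace each gate of $F$ by a chain of gates of fan-in two. This produces at most $s$ gates. Each of them computes the AND or the OR of some inputs of an original gate. It therefore has a circuit of depth at most $d$ and size at most $s$, and (2) applies to it.

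Consider the event that no gate has degree in $(m,2m]$ and that $\deg^*F\notin[1,m]$. By (2), it fails with probability at most
$$s\,\delta^{1/4}3^{-m}+\delta^{1/4}\le2\delta^{1/4},$$
since $s\le3^m$ for large $n$.

Suppose that the event holds. The inputs have degree at most $1\le m$. If $g_1$ and $g_2$ have degree at most $m$, then $g_1\wedge g_2=g_1g_2$ and $g_1\vee g_2=g_1+g_2-g_1g_2$ have degree at most $2m$. By induction, every gate has degree at most $m$. Thus $\deg^*F=0$, as required. ∎

### 6.5. Proof of Key Lemmas

*Proof of Proposition 6.1.* Let $D_eg$ be the value of $g$ with coordinate $e$ set to $1$, minus its value with that coordinate set to $0$. Let $D_S=\prod_{e\in S}D_e$.

Suppose that $\deg^*g=j$. Then the restricted polynomial has a nonzero coefficient on some $S\subseteq\mathbf H$ with $|S|=j$. Since no larger monomial occurs, this coefficient equals $D_Sg(X)$.

We have $D_S\chi_T=K^{j/2}\chi_{T\setminus S}$ if $S\subseteq T$, and $D_S\chi_T=0$ otherwise. The function $D_Sg$ is integer-valued, so
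$$\Pr(D_Sg(X)\ne0)\le\mathbb E[D_Sg(X)^2]=K^j\sum_{T\supseteq S}\hat g(T)^2 .$$
Since $X$ and $\mathbf H$ are independent, we may multiply by $\Pr(S\subseteq\mathbf H)$ and sum over $|S|=j$. This gives the claim. ∎

For the rest of this section assume the hypotheses of Proposition 6.2. They imply that $n\ge1/\delta\ge w^8$ and that $w\to\infty$. Choose the constants
$$\lambda=\frac4\eta,\qquad\theta=\frac{e^{-4\lambda}}3,\qquad\varepsilon=\frac\theta{\log(e/\theta)},\qquad\gamma=\frac\varepsilon8,\qquad C_1=\frac{48}\varepsilon,\qquad c_1=\frac\gamma4 .$$
All random vertices below are independent and uniform in $[n]$. We begin with a set fixed in advance.

**Claim 6.4.** *For every nonempty $B\subseteq[n]$ and every $k\le w$,*
$$\Pr\Big(\sum_{i=1}^k\rho(x_i,B)>\varepsilon\,\ell(B)\Big)\le2e^{-\varepsilon\mu/4}.$$

*Proof.* Put $\psi(u)=\rho(u,B)/\ell(B)\in[0,1]$. If $t>0$ and $A=\{u:\psi(u)\ge t\}$ is nonempty, then
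$$t\le\frac{\rho(A,B)}{\ell(B)}\le\frac{\ell(A)}\mu .$$
Hence $\Pr(\psi\ge t)\le e^{1-\mu t}$, which gives $\mathbb Ee^{\mu\psi/2}\le2\sqrt e\le4$. Every vertex of $B$ has degree at most $\Delta$, so $\mathbb E\psi^2\le\mathbb E\psi\le\delta$. By the inequality $e^z\le1+ze^z$ and Cauchy–Schwarz,
$$\mathbb Ee^{\mu\psi/4}\le1+\mu\sqrt\delta/2 .$$
The $k$-th power of the right side is at most $\exp(w^2\sqrt\delta/2)\le2$. Markov's inequality finishes the proof. ∎

For a sequence of vertices $x=(x_1,\dots,x_k)$, let $f_x(y)=\sum_iH(x_i,y)$. Call $x$ *light* if
$$\mathbb E_y\,e^{2\lambda f_x(y)}\le2 .$$
Subsequences of a light sequence are light. A single vertex is light for large $n$, because $\delta e^{2\lambda}\le1$.

**Claim 6.5.** *A sequence of $w$ random vertices is light with probability at least $1-e^{-\gamma\mu}$.*

*Proof.* For $I\subseteq[w]$ and $b\ge1$, put
$$f_I(y)=\sum_{i\in I}H(x_i,y),\qquad B_{I,b}=\{y:f_I(y)\ge b\}.$$
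Call $I$ *bad* if for some $b$ the set $B_{I,b}$ is nonempty and
$$\sum_{i\notin I}\rho(x_i,B_{I,b})>\varepsilon\,\ell(B_{I,b}).$$
The sets $B_{I,b}$ depend only on $(x_i)_{i\in I}$, and they are empty for $b>w$. By Claim 6.4, a fixed $I$ is bad with probability at most $2we^{-\varepsilon\mu/4}$. By Markov's inequality, the fraction of bad sets exceeds $n^{-4}$ with probability at most
$$2wn^4e^{-\varepsilon\mu/4}\le n^6e^{-\varepsilon\mu/4}\le e^{-\gamma\mu}.$$
Fix an $x$ for which this fraction is at most $n^{-4}$. We show that $x$ is light.

Let $I\subseteq[w]$ and $y\in[n]$ be independent and uniform, and put
$$t_b=\Pr_{I,y}(f_I(y)\ge b)=\mathbb E_I|B_{I,b}|/n .$$
Given $y$, the variable $f_I(y)$ is binomial with parameters $f=f_x(y)$ and $1/2$. Summing the identity $(k+1)\binom f{k+1}=(f-k)\binom fk$ over $k\ge b$ yields
$$\mathbb E\big[f_I(y)\,\mathbf 1\{f_I(y)\ge b+1\}\big]=\mathbb E\big[(f_x(y)-f_I(y))\,\mathbf 1\{f_I(y)\ge b\}\big].$$
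The left side is at least $(b+1)t_{b+1}$. The right side equals
$$\mathbb E_I\Big[\frac{|B_{I,b}|}n\sum_{i\notin I}\rho(x_i,B_{I,b})\Big],$$
where an empty $B_{I,b}$ contributes zero. The bracket is always at most $w\le n$. When $I$ is not bad, it is at most $\varepsilon\varphi(|B_{I,b}|/n)$. By concavity of $\varphi$,
$$(b+1)\,t_{b+1}\le\varepsilon\,\varphi(t_b)+n^{-3}.\tag{3}$$

Let $b_0$ be the largest integer with $\theta^{b_0}\ge n^{-3}$. We prove by induction that $t_b\le\theta^b$ for $1\le b\le b_0$. First, $t_1\le w\delta\le\theta$ for large $n$. If $t_b\le\theta^b$ and $b<b_0$, then (3) gives
$$(b+1)t_{b+1}\le\varepsilon\,\theta^b\,b\log(e/\theta)+\theta^{b+1}=(b+1)\theta^{b+1}.$$

If $f_x(y)\ge2b-1$, then $\Pr_I(f_I(y)\ge b)\ge1/2$. Consequently
$$\Pr_y(f_x(y)\ge2b-1)\le2\theta^b\tag{4}$$
for $1\le b\le b_0$. At $b=b_0$ the right side is less than $2n^{-3}/\theta<1/n$, so the left side is zero. Thus (4) holds for all $b\ge1$. Grouping the values $2b-1$ and $2b$ of $f_x$, we obtain
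$$\mathbb E_ye^{2\lambda f_x(y)}\le1+\sum_{b\ge1}2\theta^be^{4\lambda b}=2 .\qquad∎$$

*Proof of Proposition 6.2.* Let $x_1,\dots,x_w,y_1,\dots,y_w$ be random vertices, and put $Z=\sum_{i,i'}H(x_i,y_{i'})$. We first bound the moments of $Z$.

*Step 1: one light sequence.* Let $x'$ be a fixed light sequence of length at most $w$. Since $\Pr_y(f_{x'}(y)\ge1)\le w\delta$, Cauchy–Schwarz gives $\mathbb E_ye^{\lambda f_{x'}(y)}\le1+\sqrt{2w\delta}$. The $w$-th power of this bound is at most $2$. Therefore, for every $j\ge1$,
$$\mathbb E\Big(\sum_{i'=1}^wf_{x'}(y_{i'})\Big)^j\le2\,j!\,\lambda^{-j}.\tag{5}$$

*Step 2: splitting into light sequences.* Read $x_1,\dots,x_w$ in order. Close the current block as soon as it ceases to be light, and start a new one. Let $R$ be the number of closed blocks. Each block starts at a stopping time, and subsequences of light sequences are light. So Claim 6.5 gives $\Pr(R\ge r)\le e^{-\gamma\mu r}$.

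A closed block consists of a light sequence followed by one vertex. Hence $x$ splits into at most $2R+1\le3^R$ light sequences. Apply (5) and Minkowski's inequality conditionally on $x$. For $j\le\gamma\mu/2$ we get
$$\mathbb EZ^j\le2\,j!\,\lambda^{-j}\sum_{r\ge0}3^{rj}e^{-\gamma\mu r}\le4\,j!\,\lambda^{-j}.$$

*Step 3: from $Z$ to $Y$.* Let $z_1,\dots,z_w$ be random vertices, and put $Y'=\sum_{i<i'}H(z_i,z_{i'})$. The vertices are distinct with probability at least $1/2$, and on that event $Y'$ has the law of $Y$. So $\mathbb EY^j\le2\,\mathbb E(Y')^j$. For a uniform $I\subseteq[w]$,
$$Y'=2\,\mathbb E_I\sum_{i\in I,\ i'\notin I}H(z_i,z_{i'}).$$
For each fixed $I$, the inner sum is stochastically dominated by $Z$. Jensen's inequality therefore gives
$$\mathbb EY^j\le2^{j+1}\,\mathbb EZ^j\le8\,j!\,(2/\lambda)^j\qquad(j\le\gamma\mu/2).$$

Finally, $\Pr(Y\ge1)\le\mathbb EY\le w^2\delta$. For $1\le j\le c_1\mu$, Cauchy–Schwarz and $(2j)!\le4^j(j!)^2$ give
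$$\mathbb E\binom Yj\le\frac{\sqrt{\Pr(Y\ge1)\,\mathbb EY^{2j}}}{j!}\le\sqrt8\,w\sqrt\delta\,(4/\lambda)^j\le\delta^{1/4}\eta^j .$$
The last step uses $\sqrt8\,w\,\delta^{1/4}\le\sqrt8/w\le1$. ∎

## 7. Proof of the Upper Bound and the Main Theorem

*Proof of Theorem 2.6.* Let $A,B$ attain $\Lambda$, with $|A|\le|B|$, and write $\rho=\rho(A,B)$. We have $1/\rho\le\Lambda\le\log^2(en)$ and $L\ge6\log\log n$. So $\log(1/\rho)\le L/2$ for large $n$. Lemma 5.1 then gives
$$\ell(A)\ge\ell(B)\ge\frac L2\ge3\log\log n,\qquad\ell(A)\le\frac\Lambda L\le\frac{\log n}{40},\qquad\frac{\ell(B)}\rho=\frac\Lambda{\ell(A)}\le\frac{\log n}{20}.$$
Set
$$a=\Big\lceil\frac{4\ell(B)}{\rho\log(1/p)}\Big\rceil,\qquad b=\Big\lfloor\frac{p^{-a}}2\Big\rfloor,\qquad N=\lceil e^{a\ell(A)}\rceil,\qquad r=\lceil2\log_2N\rceil .$$
Then $a\rho\to\infty$ and $a=O(\log n)$. Both $a\ell(A)$ and $r$ are $O(\Lambda)$. For large $n$ we also have $p^{-a}/3\le b\le n^{1/4}$.

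A *probe* consists of independent uniform vertices $u_i$ for $i\le a$, and $y_{k,l}$ for $k\le r$ and $l\le b$. Its value is $0$ if two of these vertices coincide. Otherwise its value is
$$\bigwedge_k\bigvee_l\bigwedge_iG_{u_iy_{k,l}}.$$
Let $F$ be the OR of $N$ independent probes. It has the form (1) and size $O(Nrba)=e^{O(\Lambda)}$. It suffices to show that both error probabilities are $o(1)$ on average over the probes, since we can then fix the probes.

*The null distribution.* The $r$ clauses of a probe use disjoint sets of pairs, and each holds with probability at most $bp^a\le1/2$. Thus $\mathbb Q(F=1)\le N2^{-r}\le1/N=o(1)$.

*The planted distribution.* The law of the probes is invariant under permutations, so we may take $\mathbf H=H$. Call a probe *good* if its vertices $u_i$ are distinct and $\sum_i\rho(u_i,B)\ge a\rho/2$.

All the $u_i$ lie in $A$ with probability $e^{a-a\ell(A)}$. Given this, they are distinct with probability at least $1-a^2/|A|=1-o(1)$. Under the same conditioning, $\sum_i\rho(u_i,B)$ has mean $a\rho\to\infty$ and variance at most $a\rho$. By Chebyshev's inequality, a probe is good with probability at least $\frac12e^{a-a\ell(A)}$. So some probe is good with probability at least $1-\exp(-e^a/2)=1-o(1)$.

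Condition on the vertices $u_i$ of all probes, and consider the first good probe. Its $a+rb$ vertices are distinct with probability at least $1-(a+rb)^2/n=1-o(1)$. On that event, the bits of $X$ that it reads are independent. Up to an error of $o(1)$, we may therefore give each $y_{k,l}$ its own $a$ independent noise bits.

The vertices $y_{k,l}$ are then common neighbors of the $u_i$ independently, each with probability
$$\sigma=\mathbb E_y\,p^{\,a-\sum_iH(u_i,y)}\ \ge\ \frac{|B|}n\,p^{\,a-a\rho/2}\ \ge\ p^ae^{\ell(B)}\ \ge\ p^a(\log n)^3 .$$
The first inequality is Jensen's inequality over $y\in B$. The second uses $p^{-a\rho/2}\ge e^{2\ell(B)}$. The probe therefore fails with probability at most
$$r(1-\sigma)^b+o(1)\le re^{-(\log n)^3/3}+o(1)=o(1).\qquad∎$$

*Proof of Theorem 2.3.* Clearly (3) implies (1).

Assume (2), and increase $C$ so that $C\ge6$. Suppose first that $\Delta\ge n/(\log n)^C$. By Hoeffding's inequality, with high probability all degrees under $\mathbb Q$ are at most $p(n-1)+\sqrt{n\log n}$. With high probability under $\mathbb P$, some degree is at least $p(n-1)+(1-p)\Delta-\sqrt{n\log n}$. For large $n$ these thresholds differ by at least $n/(\log n)^{C+1}$. Applying Fact 5.3 at each vertex and taking the OR gives the degree test.

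Otherwise $\Delta<n/(\log n)^6$ and $\Lambda\le C\log n$. Since $L\ge6\log\log n$, we have $\Lambda\le\frac1{40}L\log n$ for large $n$. Theorem 2.6 then gives a formula of polynomial size. This proves (3).

Finally, suppose that (2) fails. Then along a subsequence, $\Delta\le n/(\log n)^{\omega(1)}$ and $\Lambda=\omega(\log n)$. Given circuits of constant depth $d$ and size at most $n^k$, take $\mu=\max(C,k/c)\log n$, with the constants of Theorem 2.5. Its hypotheses eventually hold along the subsequence, so the gap tends to zero there. Hence (1) fails. ∎

*Proof of Corollary 2.7.* Since $\Lambda\le\log^2(en)$, we have $\delta\le\Lambda^{-72d}$ for fixed $d$ and large $n$. Theorem 2.5 with $\mu=\Lambda$ shows that weak detection forces $\Lambda\le C'\log s$, where $C'=\max(C,1/c)$. Take $c'=1/(40C')$ and apply Theorem 2.6. ∎

## 8. Proof of the Characterization Theorem and Applications

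We use two inequalities. By Lemma 5.1,
$$\frac{\ell(A)\ell(B)}{\rho(A,B)}\ge L\max\{\ell(A),\ell(B)\}.\tag{6}$$
Also, for nonempty sets $A$ and $U$,
$$\frac{|A\cap U|}{|A|}\le\frac{\ell(A)}{\ell(U)}.\tag{7}$$
This is immediate if $|A|\le|U|$. Otherwise it follows from $\varphi(|U|/n)\le\varphi(|A|/n)$.

*Proof of Theorem 3.1.* Part (1) was proved in Section 7. For part (2), apply Theorem 2.5 with $\mu=\Lambda$, using $L^2/4\le\Lambda\le\log^2(en)$. In the second assertion of (2), the bound on the depth gives $\Lambda^{72d}\le n^\varepsilon$ for large $n$.

For part (3), let the first graph be a disjoint union of cliques of order $\Delta+1$. Taking $A=B$ to be one clique gives $\Lambda\le2L^2=O(\log n)$, so Theorem 2.3 applies.

Let the second graph be the Cayley graph of $\mathbb F_2^{\log_2n}$ generated by a uniformly random set of $\Delta$ nonzero vectors. By Hoeffding's inequality for sampling without replacement, some choice has all nontrivial eigenvalues at most $n^{2/3}$ in absolute value. If $|A|,|B|\ge n^{3/4}$, the expander mixing lemma gives
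$$\rho(A,B)\le\delta+n^{-1/12}=o(1/\log n).$$
For all other pairs, the right side of (6) is at least $\frac14L\log n$. Hence $\Lambda=\omega(\log n)$, and Theorem 2.5 applies. ∎

*Proof of Corollary 3.2.* For a clique on $U$, inequality (7) and the choice $A=B=U$ give $\ell(U)^2\le\Lambda\le2\ell(U)^2$. For a bipartite clique with sides $U,U'$, the same argument gives $\frac12\ell(U)\ell(U')\le\Lambda\le\ell(U)\ell(U')$. Parts (1) and (2) now follow from Theorem 2.3.

Let $H\sim G(k,q)$ have vertex set $U$. With high probability $\Delta=(1+o(1))kq$ and $\rho(U,U)=(1+o(1))q$. So $\Lambda\le(1+o(1))\ell(U)^2/q$, which proves sufficiency.

A binomial variable with mean $M$ exceeds $2M+t$ with probability at most $e^{-t}$. Take $t=2(|A|+|B|)\log n$, and note that each edge is counted at most twice in $\rho(A,B)$. A union bound shows that, with high probability, all pairs $A,B$ satisfy
$$|A||B|\,\rho(A,B)\le4q|A\cap U||B\cap U|+4(|A|+|B|)\log n .$$
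If $|A|,|B|\ge\sqrt n$, then (7) gives
$$\frac{\rho(A,B)}{\ell(A)\ell(B)}\le\frac{4q}{\ell(U)^2}+\frac{8\log n}{\sqrt n}.$$
For the remaining pairs, the right side of (6) is at least $\frac12L\log n$. Hence $\Lambda=\omega(\log n)$ whenever $L\to\infty$ and $\ell(U)^2/q=\omega(\log n)$. This proves necessity. ∎

## 9. Conclusion and Future Directions

For fixed $p$, we have determined exactly which planted subgraphs can be detected in $\mathsf{AC}^0$, and we have shown that common neighborhoods always give an optimal test. Three questions remain open here.

1. Our bounds determine the logarithm of the circuit size only up to a constant factor. Is there a variational formula for the constant, valid for all $H$?
2. When $\Lambda$ has order $L\log n$, we have only a lower bound. What determines the size in this range?
3. Can the depth of the optimal formula be reduced from four to three?

## Appendix A. Proof of the Auxiliary Lemma

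*Proof of Lemma 6.3.* Let $X^0$ and $X^1$ be independent samples of $G(n,p)$. For a Boolean vector $y$ indexed by vertex pairs, define $X^y$ by $X^y_e=X^{y_e}_e$, and put $h(y)=g(X^y)$. For fixed $X^0,X^1$, each coordinate of $X^y$ is a constant or a literal in $y$. So $h$ has a circuit of size $s$ and depth $d$. Write $\tilde h$ for its Fourier coefficients under the uniform measure.

Let $y$ be uniform. Form $y'$ by keeping each coordinate of $y$ with probability $z\in[0,1]$ and resampling it otherwise. Then $X^y\sim G(n,p)$, and $X^{y'}$ is obtained from it by keeping each coordinate with probability $(1+z)/2$ and resampling it otherwise. Computing $\mathbb E[h(y)h(y')]$ in the two bases gives
$$\mathbb E\sum_T\tilde h(T)^2z^{|T|}=\sum_T\hat g(T)^2\Big(\frac{1+z}2\Big)^{|T|}.$$
Comparing coefficients of powers of $z$, we obtain for every $t$
$$\mathbb E\sum_{|T|>t}\tilde h(T)^2=\sum_T\hat g(T)^2\Pr\big(\mathrm{Bin}(|T|,\tfrac12)>t\big)\ge\frac12\sum_{|T|>2t}\hat g(T)^2 .$$
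Take $t=(C_0\log(s/\xi))^{d+1}$. By Fact 5.2, the left side is at most $\xi$. ∎
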